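\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\mo}{\mu^{\circ}}
\newcommand{\so}{\sigma^{\circ}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Optimal inference under domain expanding and infill asymptotics]{Optimal inference for mean and variance functions of continuous spatial fields under domain expanding and infill asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax rates, in the supremum norm, for the mean and variance functions of a spatial regression whose covariate and error are continuous random fields, observed at irregular sites under domain expanding and infill (DEI) asymptotics. The area of the domain limits the precision of only two constants. Apart from these, both functions can be estimated at a rate that can equal or exceed $\sqrt n$, without knowing the error distribution or covariance. If the error is Gaussian with known covariance and rougher than the covariate, the variance function has a different minimax rate, which we also find. We construct uniform confidence bands that are asymptotically exact and have optimal width up to at most a logarithmic factor.
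\end{abstract}

\maketitle

\section{Introduction}

Geostatistical data come from irregularly placed stations, and a network of stations grows both by covering more ground and by becoming denser. We study the regression model
\begin{equation}\label{model}
Y_j=\mu(X_j)+\sigma(X_j)V_j,\qquad X_j=X(s_j),\quad V_j=V(s_j),\quad j=1,\dots,n,
\end{equation}
where $X$ and $V$ are independent scalar fields on $\mathbb R^2$, and $V$ has mean zero and variance one. The sites $s_j$ have spacing $\delta\to0$ and lie in a region of area $T\asymp n\delta^2\to\infty$. This is a version of the domain expanding and infill (DEI) scheme of \cite{LT14}. Under that scheme, \cite{Ku19} proved central limit theorems for kernel estimators of $\mu$ and $\sigma^2$ at finitely many points, and left the construction of uniform confidence bands open.

The limits in \cite{Ku19} are those of independent sampling, so infill leaves no trace in them. The reason lies in the hypotheses. The errors are independent, and the joint densities of the $X_j$ stay bounded however close the sites are. Both conditions exclude continuous fields (Remark \ref{R1}). They thus set aside a basic question about DEI sampling: when neighbouring stations record nearly equal values, what is gained by infill, and what requires a larger domain?

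Nonparametric regression for random fields is studied in \cite{HLT04}, \cite{Ro11}, \cite{Je12} and \cite{Ku22}, whose rates are no faster than those for independent data. \cite{KKS24} give Gaussian and bootstrap approximations for high-dimensional spatial averages. For time series, \cite{XLCM03} and \cite{LM08} improve kernel regression by prewhitening. For a linear mean and constant variance, it is known that local differences are informative under infill; see \cite{DH18}, \cite{BW24} and especially \cite{DS25}. \cite{Hu26} gives minimax rates for the slope under spectral observations, and identification results for nonlinear effects. Differences are also a standard tool for variance functions, both with independent errors \citep{BL07,SGWH20} and for a variance that depends on location \citep{KZ16}; see also \cite{AS11}. To our knowledge, optimal rates in \eqref{model} with continuous $X$ and $V$ were not known.

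The goal of this paper is to answer the question above. We work on $I=[0,1]$ and split $(\mu,\sigma)$ into two constants and two \emph{shapes}:
\begin{equation}\label{shape}
m_1=\int_I\mu,\qquad m_2=\int_I\sigma,\qquad \so=\sigma/m_2,\qquad \mo=\mu-m_1\so .
\end{equation}
The shapes determine every ratio $\sigma(x)/\sigma(x')$. They also determine the family $\{\mo+u\so:u\in\mathbb R\}$, which contains all conditional quantile curves. Let $X$ and $V$ have smoothness $H$ and $\nu$ in $(0,1)$, and let $\mu$ and $\sigma$ have smoothness $\beta\ge2$. We prove the following.
\begin{itemize}
\item[(1)] The minimax rate for each shape in the supremum norm is
\begin{equation}\label{rate}
r_n=\frac{\delta^{\nu-H}}{\sqrt n}+\Big(\frac{\delta^{2\nu}\log n}{n}\Big)^{\beta/(2\beta+1)} .
\end{equation}
The minimax rate for $\mu$ and for $\sigma$ is $r_n+T^{-1/2}$.
\item[(2)] If $V$ is Gaussian with known covariance and $H>\nu$, the rate for $\mo$ is unchanged. The rate for $\sigma$ is different: $\delta^{\nu-H}$ is replaced by $(\delta^{\nu-H}\log n)^{1/2}$, the term $T^{-1/2}$ disappears, and the rate is never worse than for independent data.
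\item[(3)] A block multiplier bootstrap gives asymptotically exact uniform confidence bands for $\mu,\sigma,\mo$ and $\so$. Their width matches (1) up to at most a logarithmic factor.
\end{itemize}
For example, let both fields have exponential covariances, let $\beta=2$, and let $\delta=n^{-a}$ with $1/4<a<1/2$. Then both shapes can be estimated uniformly with error $n^{-1/2}$, while the level of $\mu$ cannot be estimated with error below $n^{a-1/2}$. With independent errors the optimal error is $(\log n/n)^{2/5}$ \citep{St82}. The effect is different from that of \cite{CL86}, where a density is estimated at the root of the length of the observation period.

The main technical difficulty is that differencing does not remove the error in \eqref{model}. The product $\sigma(X)V$ is as rough as the signal $\mu(X)$ until it is divided by the unknown $\sigma$. We therefore alternate between standardizing and differencing. The norm of the error of an iterate is too large to give the optimal rate. We control instead each fixed linear functional of the error, and show that this weaker quantity contracts as well.

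Section \ref{S2} lists the assumptions. Section \ref{S3} defines the estimators and states the results. All proofs are in Appendix A.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_{L^p}=(E|\xi|^p)^{1/p}$. For functions on $I$, $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ have their usual meaning, $\|u\|_W^2=\|u\|_2^2+\|u'\|_2^2$, and $\omega(u,\cdot)$ is the modulus of continuity. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. We put
\[
\rho=\delta^H,\qquad \tau=\delta^\nu,\qquad \kappa=\tau/\rho,\qquad \eps=\tau/\sqrt n,
\]
so that $r_n=\eps/\rho+(\eps^2\log n)^{\beta/(2\beta+1)}$.

\section{Assumptions}\label{S2}

Fix $H,\nu\in(0,1)$, $\beta\ge2$ and $L>1$. Let $\Gamma$ be the correlation matrix at the sites of a Mat\'ern field with smoothness $\nu$ and any fixed range. The spectral density of this field at frequency $\xi$ is of order $(1+|\xi|^2)^{-1-\nu}$.

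\medskip
(A1): \textbf{Assumption on sampling scheme}

The sites are nonrandom, are at least $\delta$ apart, and lie in a square of area $T\lesssim n\delta^2$. For some $\gamma>0$, which may be arbitrarily small, $\max(\tau,T^{-1/2})\le n^{-100\gamma}$.

\medskip
(A2): \textbf{Assumption on covariate field}
\begin{itemize}
\item[(i)] $\|X(s)-X(t)\|_{L^p}\le C_p|s-t|^H$ for every $p$.
\item[(ii)] For every $p$ and distinct sites $t_1,\dots,t_p$, the density of $(X(t_1),\dots,X(t_p))$ is at most $C_p\prod_{k=2}^p(1\wedge\min_{i<k}|t_k-t_i|)^{-H}$.
\item[(iii)] For each fixed $C$ and any four sites within distance $C\delta$ of each other, the joint density of the four values of $X$ is $\gtrsim\rho^{-3}$ on $\{x\in I^4:\max_{i,k}|x_i-x_k|\le\rho\}$.
\end{itemize}

\medskip
(A3): \textbf{Assumption on error field}

$V$ is independent of $X$, $EV_j=0$ and $EV_j^2=1$. For every $a\in\mathbb R^n$, every unit vector $t\in\mathbb R^2$ and every $p\ge2$, the sum $S=\sum_ja_j\{t_1V_j+t_2(V_j^2-1)\}$ satisfies
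\[
a^\top\Gamma a\lesssim ES^2,\qquad \|S\|_{L^p}^2\le C_p\,a^\top\Gamma a .
\]

(A4): \textbf{Assumption on mixing}

For some $C$, the absolute regularity coefficient between the values of $(X,V)$ on two sets of sites at distance $r\ge1$ is at most $n^Ce^{-r/C}$.

\medskip
(A5): \textbf{Assumption on regression model}

$(\mu,\sigma)$ belongs to the set $\Theta$ of pairs whose restrictions to $I$ have H\"older norm of order $\beta$ at most $L$, with $\sigma\ge1/L$ on $I$.

\medskip
No stationarity or Gaussianity is required. The matrix $\Gamma$ only fixes the order of magnitude of the covariances.

\begin{proposition}\label{P1}
Assume (A1). Let $X$ be a stationary Gaussian Mat\'ern field of smoothness $H$. Let $G$ be an independent standard Gaussian Mat\'ern field with correlation matrix $\Gamma$. Then (A2)--(A4) hold for the Gaussian error $V=G$ and for the lognormal error $V=(\exp G-E\exp G)/\Var(\exp G)^{1/2}$.
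\end{proposition}

\begin{remark}\label{R1}
Suppose that the densities of all pairs $(X_j,X_k)$ are bounded by $C$, as in \cite{Ku19}. Then $P(X_j\in I,\,|X_j-X_k|\le u)\le2Cu$ for all $u>0$. For a stationary field that is continuous in probability, the left side tends to $P(X_j\in I)>0$ as $|s_j-s_k|\to0$, which is a contradiction for small $u$. Condition (A2)(ii) allows the densities to grow at the natural speed. It is a form of local nondeterminism \citep{Pi78}.
\end{remark}

\section{Optimal estimation of the mean and variance functions}\label{S3}

\subsection{Estimators}

Divide the square into cells of side $C\delta$, with $C$ so large that there are at most $n/6$ cells. Each cell holds boundedly many sites, so $\asymp n$ cells hold at least four. In each such cell choose a \emph{cluster} $c$ of four sites, and a unit vector $(d_j)_{j\in c}$ with $\sum d_j=0$ and $\sum d_js_j=0$. Put
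\[
D_cz=\sum_{j\in c}d_jz_j,\qquad D_cu=\sum_{j\in c}d_ju(X_j)
\]
for a vector $z$ and a function $u$. These are generalized increments in the sense of \cite{Ma73}. We write $X_c$ for the value of $X$ at the first site of $c$, and similarly for other fields.

Group the cells into squares of side $\asymp\log^2n$. Sort these squares into four classes by the parities of their row and column, and keep the class with the most clusters. Its squares are called \emph{blocks}. Let $J=\lceil1/\gamma\rceil$, and distribute the blocks among \emph{folds} $0,\dots,J+1$, each with $\asymp n$ clusters. A cluster is \emph{active} if its four values $X_j$ lie in $I$. Sums over $c$ or $j$ run over the active clusters of the current fold, or over their sites.

Let $P_h$ be the orthogonal projection of $L^2(I)$ onto the splines of a fixed degree at least $\beta$ with $\lceil1/h\rceil$ equal knot intervals. Put $\eta=n^{-8\gamma}$ and divide $I$ into $K=\lceil n\eta^2\rceil$ equal \emph{bins}. A \emph{histogram} is a function that is constant on each bin. For data $z=(z_c)$, let $\Lambda z$ be a histogram $u$ minimizing $\sum_c(z_c-D_cu)^2$. For a function $v$ with $\int_Iv=1$, put
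\[
N_vu=v\,(u-\langle v,u\rangle).
\]
This map annihilates constants, and its values integrate to zero.

Finally, let $\lambda(h)=h(\rho\wedge h)$ and $h_0=n^{-4\gamma}$. Define $\lambda_k$ and $h_k$ by
\[
\lambda_k=\lambda(h_k)=\lambda(h_0)^{1-k/J}(n^\gamma\eps)^{k/J},\qquad k=0,\dots,J .
\]
We estimate $\theta=(\mo,\so)$ by repeated one-step corrections on fresh folds.

\begin{enumerate}
\item Take one clustered site from each block of fold $0$ that has one. On each of $\lceil\eta^{-2}\rceil$ equal subintervals of $I$, compute the mean and standard deviation of those $Y_j$ whose $X_j$ falls in it. Applying \eqref{shape} to these two step functions gives constants $\tilde m_1,\tilde m_2$ and two shapes. Let $\theta^0$ be the image of the shapes under $P_{h_0}$.
\item Given $\theta^k=(\theta^k_1,\theta^k_2)$, compute on fold $k+1$
\begin{gather*}
\tilde U_j=\frac{Y_j-\theta_1^k(X_j)}{\theta_2^k(X_j)},\qquad \tilde V_j=\frac{\tilde U_j-\tilde m_1}{\tilde m_2},\\
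z^{(2)}_c=\tfrac12D_c(\tilde V^2),\qquad z_c^{(1)}=D_c\tilde U-\tilde m_1z_c^{(2)},\\
\mathcal U_h(\theta^k)_i=P_h\big(\theta_i^k+N_{\theta_2^k}\Lambda z^{(i)}\big),\qquad i=1,2 .
\end{gather*}
For $k<J$ set $\theta^{k+1}=\mathcal U_{h_{k+1}}(\theta^k)$.
\item For a final bandwidth $h$, set $(\hat\mu^\circ,\hat\sigma^\circ)=\mathcal U_h(\theta^J)$. Let $\hat m_1$ and $\hat m_2$ be the mean and standard deviation of the $\tilde U_j$ in the last fold. Set $\hat\mu=\hat\mu^\circ+\hat m_1\hat\sigma^\circ$ and $\hat\sigma=\hat m_2\hat\sigma^\circ$.
\end{enumerate}
The proofs show that these operations are well defined with probability tending to one.

\subsection{Minimax rates for mean and variance functions}

Let $F$ be one of $\mo,\so,\mu,\sigma$, and let $\hat F$ be its estimator. Put $\iota=0$ for the two shapes and $\iota=1$ for $\mu$ and $\sigma$. All upper bounds and limits are uniform over $\Theta$ and over laws satisfying (A2)--(A4) with given constants.

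\begin{theorem}\label{T1}
Under (A1)--(A5), with $h=(\eps^2\log n)^{1/(2\beta+1)}$,
\[
\|\hat F-F\|_\infty=O_P(r_n+\iota T^{-1/2}).
\]
\end{theorem}

We call $a_n$ a \emph{lower rate} for $F$ if, for some $c_0>0$,
\[
\liminf_{n\to\infty}\ \inf_{F_n}\ \sup_{\Theta}P(\|F_n-F\|_\infty\ge c_0a_n)>0 .
\]
The infimum is over all estimators, which may use the laws of $X$ and $V$.

\begin{theorem}\label{T2}
In the setting of Proposition \ref{P1}, $r_n+\iota T^{-1/2}$ is a lower rate for $F\in\{\mo,\mu\}$ when the error is Gaussian, and for $F\in\{\so,\sigma\}$ when the error is lognormal.
\end{theorem}

Thus Theorem \ref{T1} is sharp for all four functions, including the logarithm. For Gaussian errors, the size of the local differences carries further information on $\sigma$. The next theorem determines how much.

\begin{theorem}\label{T3}
Consider the setting of Proposition \ref{P1} with Gaussian errors and known $\Gamma$, and assume (A5).
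\begin{itemize}
\item[(i)] If $H\le\nu$, then $r_n$ is still a lower rate for $\so$.
\item[(ii)] If $H>\nu$, then for both $\sigma$ and $\so$ the rate
\[
r_n^{G}=\min\Big\{\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}},\ \sqrt{\frac{\kappa\log n}{n}}+(\eps^2\log n)^{\frac\beta{2\beta+1}}\Big\}
\]
is a lower rate and is attained by an estimator.
\end{itemize}
\end{theorem}

\begin{remark}
The first term of $r_n$ has a simple explanation. Regressing increments of $Y$ on increments of $X$ estimates derivatives, with noise-to-signal ratio $\kappa$. Integrating the derivatives averages over the whole sample and gives $\kappa/\sqrt n$. This is also the precision for a single slope without confounding in \cite{Hu26}. Features narrower than $\rho$ are crossed in one step between neighbouring sites. They are seen as in ordinary regression with noise level $\tau$, which gives the second term.
\end{remark}

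\subsection{Confidence bands for mean and variance functions}

On the last fold, define weights by $P_hN_{\theta_2^J}\Lambda z(x)=\sum_c\tilde w_c(x)z_c$. Let $q$ be the reciprocal of the number of sites in active clusters. Define
\begin{align*}
\phi_{\mo}(v)&=m_2v-m_1(v^2-1)/2,& \phi_{\so}(v)&=(v^2-1)/2,\\
\phi_\mu(v)&=m_2v,& \phi_\sigma(v)&=m_2(v^2-1)/2,
\end{align*}
and let $\tilde\phi_F$ be $\phi_F$ with $\tilde m_i$ in place of $m_i$. For a block $B$ put
\[
\hat S_B(x)=\sum_{c\subset B}\sum_{j\in c}\{\tilde w_c(x)d_j+\iota q\hat\sigma^\circ(x)\}\,\tilde\phi_F(\tilde V_j).
\]
Let $\xi_B$ be independent standard normal variables, independent of the data. Let $\hat t_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\sum_B\xi_B\hat S_B\|_\infty$.

\begin{theorem}\label{T4}
Assume (A1)--(A5) and $n^{-1/2}\le h\to0$. Put $v_n=\eps(h^{-1/2}+\rho^{-1})+\iota T^{-1/2}$, and suppose that $h^\beta\sqrt{\log n}=o(v_n)$. Then for $\alpha\in(0,1)$,
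\[
P\big(|\hat F(x)-F(x)|\le\hat t_\alpha\ \text{for all }x\in I\big)\to1-\alpha,
\]
and $\hat t_\alpha=O_P\big(\eps/\rho+\eps\sqrt{(\log n)/h}+\iota T^{-1/2}\big)$.
\end{theorem}

The choice $h=(\eps/\log n)^{2/(2\beta+1)}$ is always allowed, and gives the optimal width up to a factor $(\log n)^{3/(4\beta+2)}$. If $\rho^{2\beta+1}(\log n)^{\beta+1}\lesssim\eps$, one may take $h=\max(\rho^2\log n,n^{-1/2})$. The bands for the shapes then have width $O_P(\kappa/\sqrt n)$, with no logarithm.

\begin{remark}
The results concern errors without a nugget effect, and they use the independence of $X$ and $V$. The bandwidths depend on $H$, $\nu$ and $\beta$, and we do not study their data-driven choice. The number of folds and the thinning of the sites are chosen for the proofs. We make no claim about optimal constants.
\end{remark}

\appendix
\section{Proofs}

\subsection{Mat\'ern matrices}

\begin{lemma}\label{L1}
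Under (A1), the following hold for $a\in\mathbb R^n$.
\begin{itemize}
\item[(a)] $\tau^2|a|^2\lesssim a^\top\Gamma a\lesssim\delta^{-2}|a|^2$.
\item[(b)] If $a$ vanishes outside a square of area $S\ge1$, then $a^\top\Gamma a\gtrsim(\sum a_j)^2/S$.
\item[(c)] If $a_j=w_cd_j$ on each cluster $c$ and $a_j=0$ elsewhere, then $a^\top\Gamma a\lesssim\tau^2|w|^2$.
\item[(d)] Let a measurable field $z$ satisfy $Ez(s)^2\le\zeta^2/\delta^2$, and $E\{z(s)-z(t)\}^2\le\zeta^2$ for $|s-t|\le\delta$. Then its vector of values at the sites satisfies $E[z^\top\Gamma^{-1}z]\lesssim\zeta^2/\eps^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|\cdot\|_{(r)}$ be the Sobolev norm of order $r$ on $\mathbb R^2$. The spectral representation gives
\begin{equation}\label{dual}
(a^\top\Gamma a)^{1/2}\asymp\sup\Big\{\sum a_ju(s_j):\|u\|_{(1+\nu)}\le1\Big\}.
\end{equation}
We also have $\|u\|_{(1+\nu)}\le\|u\|_{(1)}^{1-\nu}\|u\|_{(2)}^\nu$.

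(a) Interpolate $a$ by disjoint smooth bumps of radius $\delta/2$. The result satisfies $\|u\|_{(k)}\lesssim\delta^{1-k}|a|$ for $k=1,2$, so $\|u\|_{(1+\nu)}\lesssim|a|/\tau$. This gives the lower bound. The upper bound holds because the row sums of $\Gamma$ are $O(\delta^{-2})$.

(b) In \eqref{dual} use a multiple of a smooth cutoff equal to one on the square.

(c) The functional $u\mapsto\sum_{j\in c}d_ju(s_j)$ annihilates affine functions. By Sobolev embedding, the fractional Bramble--Hilbert lemma \citep{DS80} and scaling, its square is at most
\[
C\delta^{2\nu}\iint|\nabla u(s)-\nabla u(t)|^2|s-t|^{-2-2\nu}\,ds\,dt,
\]
where $s$ and $t$ range over the cell of $c$. The sum over cells is $\lesssim\tau^2\|u\|_{(1+\nu)}^2$. Now apply Cauchy--Schwarz in \eqref{dual}.

(d) The norm $(y^\top\Gamma^{-1}y)^{1/2}$ is $\lesssim|y|/\tau$ by (a). By \eqref{dual} it is also $\lesssim\|u\|_{(1+\nu)}$ for every interpolant $u$ of $y$. Let $z_\delta$ be $z$ mollified at scale $\delta$. Then $E\{z(s)-z_\delta(s)\}^2\le\zeta^2$, so $z-z_\delta$ contributes $O(n\zeta^2/\tau^2)$. Also $E|\nabla^kz_\delta(s)|^2\lesssim\zeta^2\delta^{-2k}$ for $k=1,2$. Multiplying $z_\delta$ by the cutoff of the sampling square gives a function $u$ with $E\|u\|_{(k)}^2\lesssim T\zeta^2\delta^{-2k}$. Hence $E\|u\|^2_{(1+\nu)}\lesssim T\zeta^2\delta^{-2-2\nu}\lesssim\zeta^2/\eps^2$.
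\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Condition (A2)(i) is standard. Lemma \ref{L1} and \eqref{dual} apply to $X$, with $H$ in place of $\nu$. Testing \eqref{dual} on one bump at $t_k$ shows that the conditional variance of $X(t_k)$ given the earlier values is $\gtrsim(1\wedge\min_{i<k}|t_k-t_i|)^{2H}$. This gives (A2)(ii).

For (A2)(iii), label the four sites $1,\dots,4$. By Lemma \ref{L1}(a),(b) and (A2)(i), the variance of $a_1X_1+\sum_{i=2}^4a_i(X_i-X_1)/\rho$ is $\asymp|a|^2$. So the Gaussian vector $(X_1,((X_i-X_1)/\rho)_{i\ge2})$ has a density bounded below on bounded sets. A change of variables gives the claim.

For (A3), expand $t_1V+t_2(V^2-1)=\sum_{k\ge1}b_k\mathsf H_k(G)$ in orthonormal Hermite polynomials. In both cases $|b_k|\lesssim2^k/\sqrt{k!}$, and the linear map $t\mapsto(b_1,b_2)$ is invertible. If $f$ is the spectral density of $G$, that of $\mathsf H_k(G)$ is the convolution power $f^{*k}$. When $k$ frequencies sum to $\xi$, one of them has length at least $|\xi|/k$. Therefore $f^{*k}\le k^5f$. Also $f^{*2}\gtrsim f$. The terms $k=1,2$ give the lower bound in (A3). Hypercontractivity gives the upper bound, since $\sum_k|b_k|(p-1)^{k/2}k^{5/2}<\infty$.

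For (A4), let $\Sigma$ be the covariance matrix of $(X,G)$ on the union of the two sets, and let $\Sigma_0$ be its block diagonal part. The total variation distance between the two Gaussian laws is at most a constant times the Frobenius norm of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. By Lemma \ref{L1}(a) this is $\lesssim\delta^{-2}ne^{-r/C}$.
\end{proof}

\subsection{Preliminaries for the upper bounds}

Blocks are $\gtrsim\log^2n$ apart. By (A4), the joint law of $(X,V)$ on the blocks is within $o(1)$ in total variation of the product of the laws on single blocks \citep{Yu94}. \emph{We prove all upper bounds and Theorem \ref{T4} under this product law.} Under it the blocks are independent, and $X$ is still independent of $V$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. As in \cite{EKY13}, we write $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ if, for every $a>0$, $|\xi|\le n^a\zeta$ w.o.p., uniformly in all indices. This relation is preserved by products and by maxima over polynomially many indices. It follows from bounds on all moments, conditional or not. Conversely, if $\zeta\ge n^{-C}$ is nonrandom and all $\|\xi\|_{L^p}$ are $O(n^C)$, it implies $\|\xi\|_{L^p}\lesssim n^a\zeta$.

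Packing gives $T\asymp n\delta^2$. So (A1) yields, for large $n$,
\begin{equation}\label{sizes}
\begin{gathered}
\eps\gtrsim n^{-1+100\gamma},\qquad \rho\ge\delta\gtrsim n^{-1/2+100\gamma},\qquad \eps/\rho\lesssim\tau T^{-1/2},\\
K^{-1}\le n^{-2\gamma}\eps,\qquad n^\gamma\eps\le\lambda_{k+1}\le\lambda_k\le n^\gamma\lambda_{k+1}.
\end{gathered}
\end{equation}
Each block has $O_\prec(n/T)$ sites, and $1/T\le\eta^2$. Suppose that coefficients $u_c$ are determined by $X$ and the earlier folds. Then (A3), Lemma \ref{L1}(c) and the Marcinkiewicz--Zygmund inequality over blocks give
\begin{equation}\label{noise}
\sum_cu_cD_c(V^i)\prec\tau|u|,\qquad i=1,2.
\end{equation}

We use the following standard facts on splines with uniform knots \citep{dB76,Sc07}. The operator $P_h$ is bounded for $\|\cdot\|_\infty$ and $\|\cdot\|_W$, uniformly in $h$. A spline $u$ satisfies $\|u\|_\infty\lesssim h^{-1/2}\|u\|_2$, and $\|u'\|\lesssim\|u\|/h$ in $L^2$ and in $L^\infty$. For continuous $u$, $\|u-P_hu\|_\infty\lesssim\omega(u,h)$. On a H\"older ball, $\|u-P_hu\|_\infty\lesssim h^\beta$ and $\|(u-P_hu)'\|_\infty\lesssim h^{\beta-1}$. In particular, for $h\ge n^{-1/2}$ the supremum norm of a spline is at most $1+O(1/n)$ times its maximum modulus on the \emph{grid} $I\cap n^{-2}\mathbb Z$.

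The analysis takes place in the Hilbert norm on $L^2(I)$ given by
\[
\|u\|_E^2=\inf\{\|u_0\|_2^2+\rho^2\|u_1\|_W^2:u=u_0+u_1\},
\]
with dual norm $\|\ell\|_*=\sup\{\langle\ell,u\rangle:\|u\|_E\le1\}$. Let $Q$ be the $L^2$ projection onto histograms, and write $P_hu(x)=\langle p_x,u\rangle$. Treating $u_0$ and $u_1$ separately gives
\begin{equation}\label{E}
\begin{gathered}
\rho\|u\|_2\lesssim\|u\|_E\le\min(\|u\|_2,\rho\|u\|_W),\qquad \|vu\|_E\lesssim\|v\|_W\|u\|_E,\\
\|Qu\|_E+\|P_hu\|_E+(\rho\wedge h)\|P_hu\|_W\lesssim\|u\|_E,\\
\|p_x\|_*\lesssim h^{-1/2}+\rho^{-1},\qquad \|p_x-p_y\|_*\lesssim\|p_x-p_y\|_2+|x-y|^{1/2}/\rho .
\end{gathered}
\end{equation}
For $Q$ we used $\|Qu_1-u_1\|_2\le\|u_1'\|_2/K$ and $1/K\le\rho$. By the first line, if $v$ and $\bar v$ are bounded in $\|\cdot\|_W$, then $N_v$ is bounded for $\|\cdot\|_E$, and $N_v-N_{\bar v}$ has norm $\lesssim\|v-\bar v\|_W$. Since $\beta\ge2$, we also have $\|\theta-P_h\theta\|_E\lesssim\lambda(h)$.

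\subsection{The design}

Fix a fold, and put $\osc_cu=\max_{i,j\in c}|u(X_i)-u(X_j)|$.

\begin{lemma}\label{L2}
The following bounds hold simultaneously for all bins, all blocks $B$, all histograms $u,\bar u$, and all $v$ with $\|v\|_W<\infty$.
\begin{itemize}
\item[(a)] Each bin contains $O_\prec(\eta^2n/K)$ of the $X_j$ from $B$. W.o.p.\ it contains $\lesssim n/K$ of all the $X_j$, and $\gtrsim n/K$ of the $X_c$ of active clusters.
\item[(b)] We have
\begin{gather*}
\sum_{c\subset B}(\osc_cu)^2\prec n\eta^2\|u\|_E^2,\qquad \sum_c(\osc_cu)^2\prec n\|u\|_E^2,\\
\sum_j(v-Qv)(X_j)^2\prec nK^{-2}\|v\|_W^2 .
\end{gather*}
\item[(c)] Let $\xi_c$ be determined by the block of $c$ and have bounded moments of all orders. Put $A(u,\bar u)=\sum_c\xi_cD_cu\,D_c\bar u$. Then $A(u,\bar u)-EA(u,\bar u)\prec n\eta\|u\|_E\|\bar u\|_E$.
\item[(d)] W.o.p., $\sum_c(D_cu)^2\gtrsim n\min_{t\in\mathbb R}\|u-t\|_E^2$.
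\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $|B|$ be the number of sites in $B$, and let $N_B$ count those whose $X_j$ lies in a given bin. For any site $s_i$,
\[
\sum_{j\ne i,\ s_j\in B}(1\wedge|s_j-s_i|)^{-H}\lesssim|B|+\delta^{-2}.
\]
By (A2)(ii), the $p$th factorial moment of $N_B$ is therefore at most $C_p\{(|B|+\delta^{-2})/K\}^p$. Hence $N_B\prec1+n/(TK)\lesssim\eta^2n/K$.

The expected total count is $\lesssim n/K$ by (A2)(ii). The expected count of active $X_c$ is $\gtrsim n/K$ by (A2)(iii). Truncate the independent block counts at $\eta n/K$, which w.o.p.\ changes nothing, and apply Chernoff's inequality.

(b) Any decomposition $u=u_0+u_1$ gives $u=Qu_0+Qu_1$. Since $(\osc_cQu_0)^2\le4\sum_{j\in c}Qu_0(X_j)^2$, part (a) bounds the contribution of $u_0$ in $B$ by $O_\prec(n\eta^2\|u_0\|_2^2)$.

Let $I_c$ be the shortest interval made of bins that contains the four values $X_j$ of $c$. Then $(\osc_cQu_1)^2\le|I_c|\int_{I_c}(u_1')^2$, and $\max_c|I_c|\prec\rho$ by (A2)(i). By (a), each point of $I$ belongs to $O_\prec(n\eta^2\rho)$ of the $I_c$ with $c\subset B$. So $u_1$ contributes $O_\prec(n\eta^2\rho^2\|u_1'\|_2^2)$. The total counts give the second bound in the same way. The third follows from (a), because on each bin $(v-Qv)^2\le K^{-1}\int_{\rm bin}(v')^2$.

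(c) Fix an $E$-orthonormal basis of the histograms. Let $A_B$ be the matrix of the part of $A$ that comes from $B$, and let $G_B$ be the same matrix with $\xi_c=1$. Then $A_B^2\preceq(\max_c\xi_c^2)\|G_B\|G_B$, so (b) gives $\|\sum_BA_B^2\|\prec n^2\eta^2$. Symmetrization and the noncommutative Khintchine inequality \citep{LP91} give, for $p\ge2$,
\[
E\Big\|\sum_B(A_B-EA_B)\Big\|^p\le C_pK\,E\Big\|\sum_BA_B^2\Big\|^{p/2}.
\]
The claim follows because $p$ is arbitrary.

(d) Divide $I$ into $\lceil2/\rho\rceil$ equal intervals. Let $O_i$ be the union of the $i$th and $(i+1)$th, and let $u_{O_i}$ be the mean of $u$ on $O_i$. Almost every point lies in at most two of the cubes $O_i^4$. By (A2)(iii), $\sum d_j=0$ and $\sum d_j^2=1$,
\[
E[1\{c\text{ active}\}(D_cu)^2]\gtrsim\rho^{-3}\sum_i\int_{O_i^4}\Big(\sum_{j\in c} d_ju(x_j)\Big)^2dx\asymp\sum_i\int_{O_i}(u-u_{O_i})^2=:\mathcal E .
\]
Let $u_1$ interpolate linearly the means of $u$ on the small intervals, placed at their midpoints, and be constant near the ends of $I$. The squared difference of the $i$th and $(i+1)$th means is $\lesssim\rho^{-1}\int_{O_i}(u-u_{O_i})^2$. Hence $\|u-u_1\|_2^2+\rho^2\|u_1'\|_2^2\lesssim\mathcal E$, and Poincar\'e's inequality gives $\min_t\|u-t\|_E^2\lesssim\mathcal E$. Now apply (c) with $\xi_c=1$ to the minimizing $u-t$.
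\end{proof}

On the event in (d), we take $\Lambda z$ to be $E$-orthogonal to the constants. Then $\Lambda$ is linear, and $D\Lambda$ is the orthogonal projection onto $\{Du:u\text{ a histogram}\}$. Consequently
\begin{equation}\label{Lam}
\begin{gathered}
\|\Lambda z\|_E\lesssim n^{-1/2}|z|,\\
\langle\ell,\Lambda z\rangle=\sum_cw_cz_c\quad\text{with}\quad|w|\lesssim n^{-1/2}\|\ell\|_*,\quad|w_B|\prec\eta|w|.
\end{gathered}
\end{equation}
Here $w_B$ is the restriction of $w$ to $B$. The last bound follows from $w=D\Lambda w$ and Lemma \ref{L2}(b).

\subsection{The iteration}

Put $U_j=m_1+m_2V_j$, so that $Y_j=\mo(X_j)+\so(X_j)U_j$. Let $\psi=(\psi_1,\psi_2)^\top$, where
\[
\psi_2(u)=(u-m_1)^2/(2m_2^2),\qquad\psi_1(u)=u-m_1\psi_2(u).
\]
Let $\tilde\psi$ be $\psi$ with $\tilde m_i$ in place of $m_i$. Then $z^{(i)}=D\tilde\psi_i(\tilde U)$. A direct computation shows that the $2\times2$ matrix $E[\psi'(U_j)(1,U_j)]$ is the identity $I_2$. Operators and bounds are applied to each of the two components.

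\begin{lemma}\label{L3}
Let $e^k=\theta-\theta^k$ and $A_k=\lambda_k+\eps h_k^{-1/2}$. For $k=0,\dots,J$, uniformly in nonrandom $\ell$,
\begin{equation}\label{ind}
\|e^k\|_E\prec A_k,\qquad\|e^k\|_W\prec A_k/(\rho\wedge h_k),\qquad\langle\ell,e^k\rangle\prec\lambda_k\|\ell\|_* .
\end{equation}
Moreover, for $0<h\le1$,
\begin{equation}\label{exp}
\mathcal U_h(\theta^k)=P_h\theta+P_hN_{\so}\Lambda D\psi(U)+R,\qquad\langle\ell,R\rangle\prec n^{-2\gamma}\lambda_k\|\ell\|_* .
\end{equation}
\end{lemma}

\begin{proof}
(Step 1): The start. Fold $0$ supplies $\gtrsim T/\log^4n$ independent observations. By (A2)(iii) their covariate densities are bounded below on $I$. So w.o.p.\ each subinterval receives at least $\eta^{-4}$ of them, and the two step functions are uniformly within $O_\prec(\eta^2)$ of $\mu$ and $\sigma$. Since $\eta=h_0^2$, we have w.o.p.
\[
|\tilde m_i-m_i|\le\eta,\qquad\|e^0\|_\infty\lesssim h_0^2,\qquad\|e^0\|_W\lesssim h_0 .
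\]
Thus $\|e^0\|_E\lesssim\lambda_0$, and \eqref{ind} holds for $k=0$.

\emph{From now on we condition on such a realization of fold $0$.} All bounds are uniform in it. Suppose that \eqref{ind} holds for $k$. By independence of the folds, its third bound then also holds for any random $\ell$ determined by fold $k+1$.

(Step 2): Linearization. Write $e=e^k$ and $\tilde\sigma=\theta_2^k$. Since $\rho\wedge h_k=\lambda_k/h_k$ and $\lambda_k\ge n^\gamma\eps$,
\begin{equation}\label{quad}
\|e\|_W\prec h_k^{1/2}\le n^{-2\gamma},\qquad\|e\|_W\|e\|_E\prec\lambda_kh_k+\eps^2/\lambda_k\lesssim n^{-2\gamma}\lambda_k .
\end{equation}
In particular, w.o.p.\ $\tilde\sigma$ is bounded away from zero and $\|\tilde\sigma\|_W\lesssim1$. Put $g=e/\tilde\sigma$ and $f=Q(e/\so)$. Then $\tilde U_j=U_j+(1,U_j)g(X_j)$.

Let $\phi$ be a nonrandom polynomial of degree at most two with bounded coefficients. Define
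\[
L^\phi_cu=\sum_{j\in c}d_j\phi'(U_j)(1,U_j)\{u(X_j)-u(X_c)\}.
\]
We claim that
\begin{equation}\label{lin}
D_c\phi(\tilde U)=D_c\phi(U)+\chi_c+L_c^\phi f+\varrho_c,\qquad|\varrho|\prec n^{1/2-2\gamma}\lambda_k .
\end{equation}
Here and below $\chi_c$ denotes a linear combination of $D_cV$ and $D_c(V^2)$ whose coefficients are $O_\prec(n^{-2\gamma})$ and are determined by $X$ and the earlier folds.

To see this, first replace $g(X_j)$ by $g(X_c)$ in $D_c\phi(\tilde U)$. The result has the form $D_c\phi(U)+\chi_c$. Since $\phi$ is quadratic, the replacement error is $L_c^\phi g+O_\prec(\osc_c(gg^\top))$. By Lemma \ref{L2}(b) and \eqref{E}, every $v$ satisfies
\[
\Big\{\sum_c(\osc_cv)^2\Big\}^{1/2}\prec\sqrt n\,(\|v\|_E+\|v\|_W/K).
\]
Apply this to $gg^\top$ and to $g-e/\so=ee_2/(\so\tilde\sigma)$. Both have $E$-norm $\lesssim\|e\|_W\|e\|_E$ and bounded $W$-norm. For $e/\so-f$, use the last bound of Lemma \ref{L2}(b). With \eqref{quad} and \eqref{sizes}, this proves \eqref{lin}. The same estimates give $\|g-f\|_E\prec n^{-2\gamma}\lambda_k$.

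(Step 3): The linear term contracts. Let $\Xi_c=\psi'(U_c)(1,U_c)-I_2$. This matrix is centred and independent of $X$. We have
\[
L^{\tilde\psi}_cf=D_cf+\Xi_cD_cf+\sum_{j\in c}d_j\Omega_j\{f(X_j)-f(X_c)\},
\]
where $\Omega_j=\tilde\psi'(U_j)(1,U_j)-\psi'(U_c)(1,U_c)$. By (A3), $V_j-V_c\prec\tau$, so $\Omega_j\prec\tau+\eta\lesssim\eta$.

Apply $\Lambda$ to the three terms. The first gives $f$ plus a constant. For the second, let $u=\Lambda(\Xi Df)$. Lemma \ref{L2}(c),(d) give
\[
n\|u\|_E^2\lesssim|Du|^2=\sum_c(D_cu)^\top\Xi_cD_cf\prec n\eta\|u\|_E\|f\|_E .
\]
The image of the third has norm $O_\prec(\eta\|f\|_E)$, by \eqref{Lam} and Lemma \ref{L2}(b). These bounds hold for all histograms $f$ at once. Hence $\Lambda L^{\tilde\psi}f=f+\text{constant}+Me$, where the linear operator $M$ is determined by fold $k+1$ and has $E$-norm $O_\prec(\eta)$.

The updates preserve integrals. So $\int_Ie=0$, $\int_I\tilde\sigma=1$ and $N_{\tilde\sigma}g=e$. Absorbing $D\tilde\psi(U)-D\psi(U)$ into $\chi$, we obtain
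\begin{equation}\label{three}
\begin{aligned}
\mathcal U_h(\theta^k)-P_h\theta&=P_hN_{\tilde\sigma}\{\Lambda D\tilde\psi(\tilde U)-g\}\\
&=P_hN_{\tilde\sigma}\Lambda\{D\psi(U)+\chi\}+P_hN_{\so}Me+\zeta,
\end{aligned}
\end{equation}
where $\zeta=P_hN_{\tilde\sigma}(\Lambda\varrho+f-g)+P_h(N_{\tilde\sigma}-N_{\so})Me$. By Step 2, $\|\zeta\|_E\prec n^{-2\gamma}\lambda_k$.

Test the three terms of \eqref{three} against $\ell$. By \eqref{noise} and \eqref{Lam}, the first gives $O_\prec(\eps\|\ell\|_*)$. By the same bounds and \eqref{quad}, it differs from $\langle\ell,P_hN_{\so}\Lambda D\psi(U)\rangle$ by $O_\prec(n^{-2\gamma}\eps\|\ell\|_*)$. The second gives a linear functional of $e$ that is determined by fold $k+1$ and has norm $O_\prec(\eta\|\ell\|_*)$. By the third bound in \eqref{ind}, its value is $O_\prec(\eta\lambda_k\|\ell\|_*)$. This proves \eqref{exp}.

(Step 4): The induction. Let $k<J$ and $h=h_{k+1}$. By \eqref{exp} and \eqref{sizes},
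\[
\langle\ell,e^{k+1}\rangle\prec(\lambda_{k+1}+\eps+n^{-2\gamma}\lambda_k)\|\ell\|_*\lesssim\lambda_{k+1}\|\ell\|_* .
\]
The first term of \eqref{three} lies in a space of dimension $O(1/h)$. Its coordinates in an $E$-orthonormal basis are $O_\prec(\eps)$, so its norm is $O_\prec(\eps h^{-1/2})$. The other two terms have norm $O_\prec(\eta A_k+n^{-2\gamma}\lambda_k)$, which is $O_\prec(A_{k+1})$. Hence $\|\theta^{k+1}-P_h\theta\|_E\prec A_{k+1}$. The first two bounds in \eqref{ind} now follow from \eqref{E}, $\|\theta-P_h\theta\|_E\lesssim\lambda_{k+1}$ and $\|\theta-P_h\theta\|_W\lesssim h$.
\end{proof}

In the remaining upper bounds we work on the last fold. We keep the notation of this proof with $k=J$, so that $\lambda_J=n^\gamma\eps$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T4}]
Let $n^{-1/2}\le h\to0$. By \eqref{sizes} this covers the bandwidth of Theorem \ref{T1}. Define $w(x)$ by $P_hN_{\so}\Lambda z(x)=\sum_cw_c(x)z_c$, and put
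\[
a_j(x)=w_c(x)d_j+\iota qP_h\so(x)\quad(j\in c),\qquad S_B(x)=\sum_{s_j\in B}a_j(x)\phi_F(V_j).
\]
The weights depend only on $X$. By Lemma \ref{L2}(a), $q\asymp1/n$ w.o.p.

(Step 1): We show that
\begin{equation}\label{final}
\Big\|\hat F-P_hF-\sum_BS_B\Big\|_\infty\prec n^{-\gamma}v_n .
\end{equation}
For the shapes, this is \eqref{exp} with $\ell=p_x$ and $x$ in the grid, since $R$ is a spline.

For the constants, let $\phi(u)$ be $u$ or $u^2$. Then
\[
q\sum_j\{\phi(\tilde U_j)-\phi(U_j)\}=q\sum_j\phi'(U_j)(1,U_j)f(X_j)+O_\prec\Big(q\sum_j(|g-f|+|g|^2)(X_j)\Big).
\]
By Lemma \ref{L2}(a),(b) and \eqref{E}, $q\sum_j|v(X_j)|\prec\|v\|_E/\rho+\|v\|_W/K$, and the last term is absent for histograms. So the first sum on the right is a functional of $e$, determined by the last fold, with norm $O_\prec(1/\rho)$. By \eqref{ind} and \eqref{quad}, both terms on the right are $O_\prec(\lambda_J/\rho)$. By \eqref{sizes} this is $O_\prec(n^{-\gamma}T^{-1/2})$.

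By (A3) and Lemma \ref{L1}(a), the averages of $V_j$ and of $V_j^2-1$ are $O_\prec(T^{-1/2})$. Hence, up to errors $O_\prec(n^{-\gamma}T^{-1/2})$,
\[
\hat m_1-m_1=q\sum_j\phi_\mu(V_j),\qquad\hat m_2-m_2=q\sum_j\phi_\sigma(V_j).
\]
Now \eqref{final} follows from the identities
\begin{align*}
\hat\mu-P_h\mu&=(\hat\mu^\circ-P_h\mo)+\hat m_1(\hat\sigma^\circ-P_h\so)+(\hat m_1-m_1)P_h\so,\\
\hat\sigma-P_h\sigma&=\hat m_2(\hat\sigma^\circ-P_h\so)+(\hat m_2-m_2)P_h\so .
\end{align*}

(Step 2): We show that, with probability tending to one, uniformly in $x$,
\begin{equation}\label{wsize}
|w(x)|\asymp n^{-1/2}(h^{-1/2}+\rho^{-1}).
\end{equation}
The upper bound follows from \eqref{Lam} and \eqref{E}. For the lower bound, let $u$ be a bounded spline with $\int_Iu=0$, and put $\bar u=Q(u/\so)$. Since $N_{\so}(u/\so)=u$,
\[
\sum_cw_c(x)D_c\bar u=P_hN_{\so}\bar u(x)=u(x)+O(1/(hK))=u(x)+o(1).
\]
First let $u$ be a combination of two B-splines with $u(x)=1$. Then $|D\bar u|^2\lesssim nh$ by Lemma \ref{L2}(a). Next let $u(y)$ be $y-1/2$ or $(y-1/2)^2-1/12$, whichever has the larger modulus at $x$. Then $|u(x)|\gtrsim1$, and
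\[
|D\bar u|^2\lesssim\sum_c\Big(\max_{j\in c}|X_j-X_c|+1/K\Big)^2\lesssim n\rho^2
\]
with probability tending to one, by (A2)(i) and Chebyshev's inequality over blocks. Cauchy--Schwarz now gives \eqref{wsize}.

Let $a_B$ be the restriction of $a(x)$ to $B$. Lemma \ref{L1}(a),(c) give $\sum_Ba_B^\top\Gamma a_B\lesssim v_n^2$. With \eqref{Lam} they also give $a_B^\top\Gamma a_B\prec\eta^2v_n^2$. In the other direction, $|a|\ge|w|$ because $\sum_{j\in c}d_j=0$, and $\sum_ja_j=\iota P_h\so(x)\asymp\iota$. The blocks have total area $\lesssim T$. So Lemma \ref{L1}(a),(b) and Cauchy--Schwarz give $\sum_Ba_B^\top\Gamma a_B\gtrsim v_n^2$. By (A3), conditionally on $X$ in a set of probability tending to one,
\begin{equation}\label{mom}
\sum_B\|S_B(x)\|_{L^p}^2\asymp v_n^2,\qquad\max_B\|S_B(x)\|_{L^p}\le C_pn^{-\gamma}v_n\qquad(p\ge2).
\end{equation}

(Step 3): Gaussian approximation. Given $X$, let $Z$ be the centred Gaussian spline with the covariance of $\sum_BS_B$. We use three results for vectors of dimension polynomial in $n$ whose coordinates have variances $\asymp1$.
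\begin{itemize}
\item[(G1)] Consider a sum of at most $n$ independent centred vectors satisfying \eqref{mom} with $v_n=1$. Its probabilities of rectangles are uniformly within $o(1)$ of those of the Gaussian vector with the same covariance. This is Proposition 2.1 of \cite{CCK17} under its condition (E.2). For $N$ summands scaled by $\sqrt N$, take $B_n=\sqrt N\,n^{-\gamma/2}$ there, with a large moment order.
\item[(G2)] The maximum modulus of a centred Gaussian vector falls in any interval of length $t$ with probability $O(t\sqrt{\log n})$ \citep[Lemma A.1]{CCK17}.
\item[(G3)] If the covariance matrices of two centred Gaussian vectors differ entrywise by $O(n^{-a})$ for some $a>0$, their maximum moduli are within $o(1)$ in Kolmogorov distance \citep[Theorem 2]{CCK15}.
\end{itemize}
Apply (G1) and (G2) on the grid, after dividing by $v_n$. By \eqref{final}, the conditional laws of $\|\hat F-P_hF\|_\infty$ and $\|Z\|_\infty$ are within $o_P(1)$ in Kolmogorov distance.

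By (A3), Lemma \ref{L1}, \eqref{Lam} and \eqref{E},
\[
\Var\{Z(x)-Z(y)\}\lesssim\eps^2\|p_x-p_y\|_2^2+(\eps^2/\rho^2+\iota/T)|x-y| .
\]
The right side is the variance of an increment of the sum of two independent processes. One is $\eps$ times the projection of white noise onto the splines, which has variance $\lesssim\eps^2/h$ at each point. The other is a multiple of Brownian motion. The Sudakov--Fernique inequality gives
\begin{equation}\label{sup}
E[\|Z\|_\infty\mid X]\lesssim\eps\sqrt{(\log n)/h}+\eps/\rho+\iota T^{-1/2}.
\end{equation}
Since $\|F-P_hF\|_\infty\lesssim h^\beta$, this proves Theorem \ref{T1}.

(Step 4): The bootstrap. We claim that $\sum_B\{\hat S_B(x)-S_B(x)\}^2\prec n^{-2\gamma}v_n^2$. Write $\tilde\phi_F(\tilde V_j)=\phi(\tilde U_j)$. The polynomial $\phi$ is determined by fold $0$, and $\phi(U_j)-\phi_F(V_j)$ is a polynomial in $V_j$ with coefficients $O(\eta)$.

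The terms containing $q$ differ by $O_\prec(\iota n^{-1-2\gamma})$ per site. Blocks have $O_\prec(n/T)$ sites, so these terms contribute $O_\prec(\iota n^{-4\gamma}/T)$. By \eqref{lin}, the rest of $\hat S_B-S_B$ is the sum over $c\subset B$ of
\[
\{(\tilde w_c-w_c)D_c\phi_F(V)+\tilde w_c\chi_c\}+\{\tilde w_c\varrho_c+(\tilde w_c-w_c)L_c^\phi f\}+w_cL_c^\phi f .
\]
Let $\bar w$ be the right side of \eqref{wsize}. Then $\tau\bar w\le v_n$ and $|\tilde w-w|\lesssim\|e\|_W\bar w$. For each of the three parts we bound the Euclidean norm of the vector of block sums.

For the first part the norm is $O_\prec(n^{-2\gamma}\tau\bar w)$, by \eqref{noise}. For the second it is at most $|\tilde w||\varrho|+|\tilde w-w||L^\phi f|$. Since $|L^\phi f|\prec\sqrt n\|e\|_E$, this is $O_\prec(n^{-\gamma}\tau\bar w)$ by \eqref{quad} and \eqref{lin}. In the third part, each block sum is a functional of $e$ determined by the last fold. By Lemma \ref{L2}(b) it has norm $O_\prec(|w_B|\sqrt n\,\eta)$. So \eqref{ind} bounds the third norm by $O_\prec(\eta n^\gamma\tau\bar w)$. This proves the claim.

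By \eqref{mom} and the Marcinkiewicz--Zygmund inequality, $\sum_BS_B(x)S_B(y)$ is within $O_\prec(n^{-\gamma}v_n^2)$ of its conditional mean. By the claim, $\sum_B\hat S_B(x)\hat S_B(y)$ is within the same distance of that mean. By (G3) and (G2), the bootstrap law is within $o_P(1)$ of the law of $\|Z\|_\infty$ in Kolmogorov distance. The same is true of $\|\hat F-F\|_\infty$, by Step 3, (G2) and $h^\beta\sqrt{\log n}=o(v_n)$.

The law of $\|Z\|_\infty$ is continuous. For each small $a>0$, with probability tending to one, $\hat t_\alpha$ lies between its $(1-\alpha-a)$- and $(1-\alpha+a)$-quantiles. This gives the coverage statement, and \eqref{sup} gives the width.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use Theorems 2.2 and 2.5 of \cite{Ts09}. Suppose that a null parameter and $N$ alternatives have values of $F$ that are pairwise $\gtrsim t$ apart. Then $t$ is a lower rate if the Kullback--Leibler divergences (KL) from the null are bounded when $N=1$, or are at most $(\log N)/10$ when $N\to\infty$.

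Fix a nonzero smooth function $u$ supported in $(0,1)$ with $\int u=0$. For $0<b\le1$ let
\[
u_i(x)=t\,u(x/b-i),\qquad0\le i<\lfloor1/b\rfloor .
\]
The parameters below belong to $\Theta$ if $t\le c_0b^\beta$ with $c_0$ small. For $|s-s'|\le\delta$ and $x\in I$, Gaussianity gives $E[\{X(s)-X(s')\}^2\mid X(s)=x]\lesssim\rho^2$. Hence
\begin{equation}\label{bump}
Eu_i(X(s))^2\lesssim t^2b,\qquad E\{u_i(X(s))-u_i(X(s'))\}^2\lesssim t^2b\min(1,\rho^2/b^2).
\end{equation}

For Gaussian errors take $\sigma=1$, with $\mu=0$ or $\mu=u_i$. Then $\mo=\mu$, and ${\rm KL}=\frac12E[z^\top\Gamma^{-1}z]$ with $z=u_i(X)$.

For lognormal errors take $\sigma=1$ or $\sigma=1+u_i$, with $\mu=\sigma/\sqrt{\exp(1)-1}$. Then $\so=\sigma$, and $\log Y_j=\log\sigma(X_j)+G(s_j)+\text{constant}$. So the same formula holds with $z=\log\{1+u_i(X)\}$.

In both cases \eqref{bump} and Lemma \ref{L1}(d) give
\[
{\rm KL}\lesssim t^2b\min(1,\rho^2/b^2)/\eps^2 .
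\]
The choice $b=1$, $t=c_0\eps/\rho$ gives the first term of $r_n$. The choice $b=(\eps^2\log n)^{1/(2\beta+1)}$, $t=c_0b^\beta$ gives the second, because $\log(1/b)\asymp\log n$. For $\mu$ and $\sigma$, we may also replace $u_i$ by the constant $T^{-1/2}$. Lemma \ref{L1}(b) says that $\mathbf 1^\top\Gamma^{-1}\mathbf 1\lesssim T$, so KL is then bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $b_0=(\log n/n)^{1/(2\beta+1)}$ and $h=(\eps^2\log n)^{1/(2\beta+1)}$.

(Step 1): Lower bounds. Take $\mu=0$, with $\sigma=1$ or $\sigma=1+u_i$, so that $\so=\sigma$. Let $z=u_i(X)V$. The formula for the divergence between centred Gaussian laws gives
\[
{\rm KL}=\sum_{j=1}^nE[u_i(X_j)-\log\{1+u_i(X_j)\}]+\tfrac12E[z^\top\Gamma^{-1}z].
\]
By \eqref{bump}, Lemma \ref{L1}(d) applies with $\zeta^2\asymp t^2b\{\tau^2+\min(1,\rho^2/b^2)\}$. Hence
\[
{\rm KL}\lesssim nt^2b\,[1+\min\{\tau^{-2},(\kappa b)^{-2}\}].
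\]
The choice $b=h$, $t=c_0h^\beta$ always gives the lower rate $h^\beta$. If $H\le\nu$, then $\kappa\le1$, and the choice $b=1$, $t=c_0\kappa/\sqrt n$ completes (i).

If $H>\nu$, take $b=\max(1/\kappa,b_0)$ and $t=c_0\sqrt{\log n/(nb)}$. Then $t\le c_0b^\beta$ and $\log(1/b)\asymp\log n$. This gives the lower rate $\min(\sqrt{\kappa\log n/n},b_0^\beta)$. Since $h\le b_0$, the sum of this rate and $h^\beta$ is $\asymp r_n^G$. We keep this $b$ for the upper bound.

(Step 2): A quadratic variation. The numbers $\tau_c^2=\Var(D_cV)$ are known, and $\tau_c\asymp\tau$ by Lemma \ref{L1}. On the last fold put
\[
y_c=\tilde\sigma(X_c)^2(D_c\tilde U)^2/\tau_c^2 .
\]
Let $\hat y$ be the histogram whose value on a bin is the average of the $y_c$ with $X_c$ in that bin. We show that
\begin{equation}\label{qv}
\|P_b\hat y-P_b(\sigma^2)\|_\infty=O_P\big(\sqrt{\log n/(nb)}\big).
\end{equation}
Write $P_b\hat y(x)=\sum_ck_cy_c$. By Lemma \ref{L2}(a) and the properties of $P_b$, we have $\sum_c|k_c|\lesssim1$ and $|k|\lesssim(nb)^{-1/2}$ w.o.p., and $|k_B|\prec\eta|k|$. Let $L_c$ be $L_c^\phi$ for $\phi(u)=u$. Then
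\[
\tilde\sigma(X_c)D_c\tilde U=\sigma(X_c)D_cV+\tilde\sigma(X_c)L_cg .
\]
Squaring this identity splits $\sum_ck_cy_c$ into three sums.

The first is $\sum_ck_c\sigma(X_c)^2(D_cV/\tau_c)^2$. Its mean given $X$ is $P_b(\sigma^2)(x)+O(1/K)$. By Lemma \ref{L1}(c), the covariance matrix of the Gaussian vector $(D_cV/\tau_c)$ has bounded norm. The Hanson--Wright inequality bounds the fluctuation, uniformly on the grid, by
\[
O_P\big(|k|\sqrt{\log n}+\max_c|k_c|\log n\big)=O_P\big(\sqrt{\log n/(nb)}\big).
\]

The second sum contains $(L_cg/\tau_c)^2$. Split $e$ into $\theta-P_{h_J}\theta$ and a spline. The first part has $\osc_c\prec\min(h_J^2,\rho h_J)=\lambda_J$. The spline satisfies the third bound in \eqref{ind}. Apply that bound to its values and increments at the $X_j$, using \eqref{E} and $|X_j-X_c|\prec\rho$. This gives
\[
\osc_cg\prec\osc_ce+\rho|e(X_c)|\prec\lambda_J(h_J^{-1/2}+\rho^{-1/2}).
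\]
Since $h_J^2\ge\lambda_J\ge\eps$, \eqref{sizes} yields $L_cg/\tau\prec n^{-1/4-\gamma}$. So the second sum is $O_\prec(n^{-1/2-2\gamma})$.

The third sum is $2\sum_ck_c\sigma(X_c)\tilde\sigma(X_c)D_cV\,L_cg/\tau_c^2$. Replace $\tilde\sigma$ by $\so$ and $g$ by $f$. By the estimates in Step 2 of Lemma \ref{L3}, this changes the sum by
\[
O_\prec(|k|\tau^{-1}n^{1/2-2\gamma}\lambda_J)=O_\prec(n^{-\gamma}|k|).
\]
What remains is a sum over blocks of linear functionals of $e$. They are determined by the last fold and are independent given $X$. By Lemma \ref{L2}(b), their norms are $O_\prec(|k_B|\tau^{-1}\sqrt n\,\eta)$.

For $j\in c$ we have $ED_cV=0$ and $|E[U_jD_cV]|\lesssim\tau^2$. So the conditional mean of the total functional has norm $O_\prec(|k|\sqrt n)$. By the Marcinkiewicz--Zygmund inequality in Hilbert space, its centred part has norm $O_\prec(|k|\tau^{-1}\sqrt n\,\eta)$. By \eqref{ind}, its value at $e$ is $O_\prec(n^\gamma(\tau+\eta)|k|)=O_\prec(n^{-\gamma}|k|)$. This proves \eqref{qv}.

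(Step 3): Combining the two estimators. If $b=b_0$, then $P_b\hat y$ estimates $\sigma^2$ at the rate $b_0^\beta=r_n^G$. Otherwise $b=1/\kappa$, and we put
\[
\check\sigma^2=(\hat\sigma^\circ)^2\,P_b\hat y\big/P_b\{(\hat\sigma^\circ)^2\}.
\]
With $\so$ in place of $\hat\sigma^\circ$ and $\sigma^2$ in place of $\hat y$, the right side equals $\sigma^2$ exactly. Put $v=(\so)^2$ and $\Delta=(\hat\sigma^\circ)^2-v$. Then
\[
\frac{v+\Delta}{P_b(v+\Delta)}-\frac v{P_bv}=\frac{(\Delta-P_b\Delta)P_bv-(v-P_bv)P_b\Delta}{P_b(v+\Delta)\,P_bv}.
\]
Therefore, with probability tending to one,
\[
\|\check\sigma^2-\sigma^2\|_\infty\lesssim\|P_b\hat y-P_b(\sigma^2)\|_\infty+\omega(\hat\sigma^\circ-\so,b)+b\|\hat\sigma^\circ-\so\|_\infty .
\]
The first and third terms are $O_P(r_n^G)$, by \eqref{qv} and Theorem \ref{T1}.

For the second term, take grid points with $|x-y|\le2b$, and use \eqref{exp} with $\ell=p_x-p_y$. By \eqref{E},
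\[
\eps\|\ell\|_*\lesssim\bar v:=\eps h^{-1/2}+\sqrt{\kappa/n}.
\]
The remainder in \eqref{exp} is $O_\prec(n^{-\gamma}\bar v)$. Given $X$, the leading term is a sum of independent centred block terms. By (A3), Lemma \ref{L1}(c) and \eqref{Lam}, their total variance is $\lesssim\bar v^2$, and each is $O_\prec(\eta\bar v)$. Truncation, Bernstein's inequality and a union bound give
\[
\omega(\hat\sigma^\circ-\so,b)=O_P\big(h^\beta+\bar v\sqrt{\log n}\big)=O_P(r_n^G).
\]
Taking the square root gives an estimator of $\sigma$ with rate $r_n^G$. Dividing it by its integral gives one of $\so$ with the same rate.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderes and Stein(2011)]{AS11}
Anderes, E. and Stein, M.L. (2011). Local likelihood estimation for nonstationary random fields. \textit{J. Multivariate Anal.} \textbf{102}, 506--520.

\bibitem[Bolin and Wallin(2024)]{BW24}
Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

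\bibitem[Brown and Levine(2007)]{BL07}
Brown, L.D. and Levine, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. \textit{Ann. Statist.} \textbf{35}, 2219--2232.

\bibitem[Castellana and Leadbetter(1986)]{CL86}
Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. \textit{Stochastic Process. Appl.} \textbf{21}, 179--193.

\bibitem[Chernozhukov et al.(2015)]{CCK15}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \textit{Probab. Theory Related Fields} \textbf{162}, 47--70.

\bibitem[Chernozhukov et al.(2017)]{CCK17}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \textit{Ann. Probab.} \textbf{45}, 2309--2352.

\bibitem[Datta and Stein(2025)]{DS25}
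Datta, A. and Stein, M.L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

\bibitem[de Boor(1976)]{dB76}
de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. \textit{Math. Comp.} \textbf{30}, 765--771.

\bibitem[Druckenmiller and Hsiang(2018)]{DH18}
Druckenmiller, H. and Hsiang, S. (2018). Accounting for unobservable heterogeneity in cross section using spatial first differences. NBER Working Paper 25177.

\bibitem[Dupont and Scott(1980)]{DS80}
Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \textit{Math. Comp.} \textbf{34}, 441--463.

\bibitem[Erd\H{o}s et al.(2013)]{EKY13}
Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \textit{Ann. Henri Poincar\'e} \textbf{14}, 1837--1926.

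\bibitem[Hallin et al.(2004)]{HLT04}
Hallin, M., Lu, Z. and Tran, L.T. (2004). Local linear spatial regression. \textit{Ann. Statist.} \textbf{32}, 2469--2500.

\bibitem[Huang(2026)]{Hu26}
Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

\bibitem[Jenish(2012)]{Je12}
Jenish, N. (2012). Nonparametric spatial regression under near-epoch dependence. \textit{J. Econometrics} \textbf{167}, 224--239.

\bibitem[Kim and Zhu(2016)]{KZ16}
Kim, E.J. and Zhu, Z. (2016). One-dimensional nonstationary process variance function estimation. arXiv:1605.06579.

\bibitem[Kurisu(2019)]{Ku19}
Kurisu, D. (2019). On nonparametric inference for spatial regression models under domain expanding and infill asymptotics. \textit{Statist. Probab. Lett.} \textbf{154}. arXiv:1804.09402.

\bibitem[Kurisu(2022)]{Ku22}
Kurisu, D. (2022). Nonparametric regression for locally stationary random fields under stochastic sampling design. \textit{Bernoulli} \textbf{28}, 1250--1275.

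\bibitem[Kurisu et al.(2024)]{KKS24}
Kurisu, D., Kato, K. and Shao, X. (2024). Gaussian approximation and spatially dependent wild bootstrap for high-dimensional spatial data. \textit{J. Amer. Statist. Assoc.} \textbf{119}, 1820--1832.

\bibitem[Linton and Mammen(2008)]{LM08}
Linton, O. and Mammen, E. (2008). Nonparametric transformation to white noise. \textit{J. Econometrics} \textbf{142}, 241--264.

\bibitem[Lu and Tj\o stheim(2014)]{LT14}
Lu, Z. and Tj\o stheim, D. (2014). Nonparametric estimation of probability density functions for irregularly observed spatial data. \textit{J. Amer. Statist. Assoc.} \textbf{109}, 1546--1564.

\bibitem[Lust-Piquard and Pisier(1991)]{LP91}
Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. \textit{Ark. Mat.} \textbf{29}, 241--260.

\bibitem[Matheron(1973)]{Ma73}
Matheron, G. (1973). The intrinsic random functions and their applications. \textit{Adv. Appl. Probab.} \textbf{5}, 439--468.

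\bibitem[Pitt(1978)]{Pi78}
Pitt, L.D. (1978). Local times for Gaussian vector fields. \textit{Indiana Univ. Math. J.} \textbf{27}, 309--330.

\bibitem[Robinson(2011)]{Ro11}
Robinson, P.M. (2011). Asymptotic theory for nonparametric regression with spatial data. \textit{J. Econometrics} \textbf{165}, 5--19.

\bibitem[Schumaker(2007)]{Sc07}
Schumaker, L.L. (2007). \textit{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

\bibitem[Shen et al.(2020)]{SGWH20}
Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textit{Ann. Statist.} \textbf{48}, 3589--3618.

\bibitem[Stone(1982)]{St82}
Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Ann. Statist.} \textbf{10}, 1040--1053.

\bibitem[Tsybakov(2009)]{Ts09}
Tsybakov, A.B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

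\bibitem[Xiao et al.(2003)]{XLCM03}
Xiao, Z., Linton, O., Carroll, R.J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. \textit{J. Amer. Statist. Assoc.} \textbf{98}, 980--992.

\bibitem[Yu(1994)]{Yu94}
Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \textit{Ann. Probab.} \textbf{22}, 94--116.

\end{thebibliography}
\end{document}
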